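# A Short Proof of Efficiency for the Calibration Estimator of the Average Treatment Effect with Unmeasured Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Huang and Zhang (2018) introduced a calibration estimator of the average treatment effect for data with unmeasured confounders and a binary instrument. Their main theorem states that it is consistent, asymptotically normal and semiparametrically efficient. Their proof splits each instrument arm into nine terms. This paper derives the theorem from one elementary lemma and two short computations. For continuous bases, such as power series and splines, the only added hypothesis is a smoothness condition on the calibration function, and a counterexample shows that the printed theorem is false without such a condition. Discontinuous bases are covered under a further moment condition, which is automatic for binary outcomes.

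## 1 Introduction

When every confounder is observed, the average treatment effect (ATE) can be estimated efficiently by weighting. The weights may come from a series estimate of the propensity score (Hirano, Imbens and Ridder, 2003), or they may be chosen to balance a growing set of functions (Chan, Yam and Zhang, 2016; Wang and Zubizarreta, 2020; Fan et al., 2023). For unmeasured confounding, Wang and Tchetgen Tchetgen (2018) gave conditions under which a binary instrument identifies the ATE as the mean of a conditional Wald ratio.

Ai, Huang and Zhang (2018, hereafter AHZ) estimated this mean by calibrating twice: first the inverse probabilities of the instrument, then the denominator of the ratio. Their Theorem 3.7 asserts that the resulting estimator is efficient. Their proof introduces population versions of the calibration problems and obtains rates in three norms for each of three fitted functions. It then decomposes each instrument arm into nine terms, using sample and population inverse Hessians. Seven terms must be shown to vanish and an eighth needs its own expansion; these steps are left to a supplement. We know of no simpler earlier proof. Our comparisons refer to the arXiv version, as we have not seen the supplement or the proofs in the journal version (Ai, Huang and Zhang, 2022).

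The proof given here rests on one observation. To first order, the error of each fit is a fixed function times an element of the sieve. It therefore has a negligible sample inner product with any variable orthogonal to all such products. The calibration equations let us subtract sieve functions at no cost, and we use this freedom to create the orthogonality. Doing so once for the denominator and once for the weights produces the efficient influence function. The argument needs no population calibration problem, no inverse Hessian and no empirical process theory.

The ingredients have precedents. Linearization at the uniform rate $N^{-1/4}$ and the Gram matrix bound follow Newey (1994, 1997). Localization by convexity is classical; see Portnoy (1988). Fan et al. (2023) and Wang and Zubizarreta (2020) use balance to subtract an outcome regression, and control the remainder by approximation rates and entropy bounds. A projection weighted by $\rho''$ already appears in AHZ, and Hessian-weighted projections are standard for sieve estimators (Shen, 1997; van der Laan et al., 2025). The argument closest to our last step is that of Han and Ding (2026) for least-squares imputation. Our contribution is to reduce the whole two-stage problem to a single lemma.

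Section 2 fixes notation. Section 3 recalls the estimator, states the theorem and compares its hypotheses with those of AHZ. Section 4 concludes. Appendices A.1–A.3 contain the complete proof. Appendix A.4 contains the counterexample, on which the proof does not depend.

## 2 Basic Framework

We observe $N$ independent copies of $O=(X,Z,D,Y)$, consisting of covariates $X\in\mathcal X$, an instrument $Z\in\{0,1\}$, a treatment $D\in\{0,1\}$ and an outcome $Y$. Put
$$p_z^Y(X)=\mathbb E[Y\mid Z=z,X],\qquad p_z^D(X)=\mathbb E[D\mid Z=z,X],$$
$$\delta^Y=p_1^Y-p_0^Y,\qquad \delta^D=p_1^D-p_0^D,\qquad \delta=\delta^Y/\delta^D .$$
The argument $X$ is usually suppressed. As in AHZ, the ATE is assumed to be identified by
$$\tau=\mathbb E[\delta(X)].\tag{2.1}$$

Write
$$A_z=\mathbf 1\{Z=z\},\qquad w_z=1/f_{Z|X}(z\mid X),\qquad W=A_1w_1-A_0w_0 ,$$
where $f_{Z|X}$ is the conditional probability function of $Z$. Then
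$$\mathbb E[A_zw_z\mid X]=1,\qquad \mathbb E[WD\mid X]=\delta^D,\qquad \mathbb E[WY\mid X]=\delta^Y.\tag{2.2}$$
By Theorem 5 of Wang and Tchetgen Tchetgen (2018), the efficient influence function for (2.1) is
$$\varphi_{eff}=\frac{W}{\delta^D}\left\{Y-D\delta-p_0^Y+p_0^D\delta\right\}+\delta-\tau .\tag{2.3}$$
We use their result only to identify $V_{eff}=\mathbb E[\varphi_{eff}^2]$ as the efficiency bound.

Throughout, $\mathbb P_N$ denotes the sample average, $\|\cdot\|$ the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ the supremum over $\mathcal X$.

## 3 Point Estimation

Let $u_K$ be a vector of $K$ basis functions on $\mathcal X$, let $\mathcal S_K$ be their span, and let $\zeta(K)=\sup_x\|u_K(x)\|$. We keep the two conventions of AHZ on the basis (their Section 3 and Appendix A.1). It is normalized so that $\mathbb E[u_Ku_K^\top]=I$. It also approximates functions arbitrarily well, which we need only in mean square and with no rate: the $L^2$ distance from a square integrable function of $X$ to $\mathcal S_K$ tends to zero.

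### 3.1 Estimation of $f_{Z|X}(Z\mid X)^{-1}$

Given a concave function $\rho$, let $\hat s_z$ maximize $\mathbb P_N[A_z\rho(s)-s]$ over $s\in\mathcal S_{K_1}$. Set
$$\hat w_z=\rho'(\hat s_z),\qquad \hat W=A_1\hat w_1-A_0\hat w_0 .$$
In the notation of AHZ, $\hat w_1=N\hat p$ and $\hat w_0=N\hat q$. By concavity, the maximizers are characterized by
$$\mathbb P_N[(A_z\hat w_z-1)s]=0\qquad\text{for all }s\in\mathcal S_{K_1}.\tag{3.1}$$

### 3.2 Estimation of $\delta^D(X)$ and $\tau$

Let $\hat s_D$ maximize $\mathbb P_N[\hat WDs-\log(e^s+e^{-s})]$ over $s\in\mathcal S_{K_2}$, and set $\hat\delta^D=\tanh\hat s_D$. This maximizer is characterized by
$$\mathbb P_N[(\hat\delta^D-\hat WD)s]=0\qquad\text{for all }s\in\mathcal S_{K_2}.\tag{3.2}$$
The estimator of AHZ is
$$\hat\tau=\mathbb P_N[\hat WY/\hat\delta^D],$$
where observations with $Y_i=0$ contribute zero.

### 3.3 Large Sample Properties

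The assumptions below are those of AHZ, with the same numbering.

**Assumption 3.1.** $\mathbb E[1/(\delta^D)^2]<\infty$ and $\mathbb E[Y^2/(\delta^D)^4]<\infty$.

**Assumption 3.2.** The support $\mathcal X$ is a product of compact intervals.

**Assumption 3.3.** There are constants $\eta_1>\eta_2>1>\eta_3>0$ with $\eta_2\le w_z\le\eta_1$ and $|\delta^D|\le\eta_3$ on $\mathcal X$.

**Assumption 3.4.** For some $\alpha>0$, each of the functions
$$(\rho')^{-1}(w_z),\qquad \tanh^{-1}(\delta^D),\qquad p_z^Y/\delta^D,\qquad p_z^Y/(\delta^D)^2\qquad(z=0,1)$$
lies within $O(K^{-\alpha})$ of $\mathcal S_K$ in the norm $\|\cdot\|_\infty$.

**Assumption 3.5.** $K_1\asymp K_2$, and for $K\in\{K_1,K_2\}$ we have $\zeta(K)^4K^3/N\to0$ and $\sqrt NK^{-\alpha}\to0$.

**Assumption 3.6.** $\rho''<0$ on $\mathbb R$, and the range of $\rho'$ contains $[\eta_2,\eta_1]$.

Assumption 3.4 divides by $\delta^D(x)$ at every $x\in\mathcal X$, so it presupposes that $\delta^D$ has no zero.

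**Theorem 3.7.** *Let (2.1) and Assumptions 3.1–3.6 hold, with $\rho''$ locally Lipschitz. Suppose that the basis functions are continuous, or else that*
$$\mathbb E\left[\mathbf 1\{Y\ne0\}/(\delta^D)^4\right]<\infty.\tag{3.3}$$
*Then $\hat\tau$ is well defined with probability tending to one, and*
$$\hat\tau-\tau=\mathbb P_N\varphi_{eff}+o_p(N^{-1/2}).$$
*In particular:*

1. $\hat\tau\xrightarrow{p}\tau$;
2. $\sqrt N(\hat\tau-\tau)\xrightarrow{d}N(0,V_{eff})$.

The hypotheses differ from the printed ones in two places.

First, AHZ state no regularity for $\rho''$. All their examples of $\rho$ are smooth, and the parallel Assumption 8 of Chan, Imai, Yam and Zhang (2016) requires $\rho\in C^3$, which is more than we ask. Some condition of this kind is unavoidable: Proposition A.2 shows that the printed theorem fails for a $\rho\in C^2$.

Second, $\hat\tau$ divides by $\hat\delta^D$. For continuous bases, the assumptions of AHZ already keep this denominator away from zero. For other bases we use (3.3). It follows from Assumption 3.1 if $Y$ is binary or integer valued, or if $\mathbb E[Y^2\mid X]$ is bounded away from zero. It also holds if $|\delta^D|$ is bounded away from zero, as Wang and Tchetgen Tchetgen (2018) assume. Under (3.3) the proof even allows $\delta^D$ to vanish on a null set. We make no claim when (3.3) fails, which under Assumptions 3.1–3.6 can happen only for a discontinuous basis.

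## 4 Concluding Remarks

The efficiency of $\hat\tau$ follows from the calibration equations and one orthogonality property shared by the three fits. The proof also uses less than Assumptions 3.4 and 3.5 provide. The growth condition can be weakened to $\zeta(K)^4K^2/N\to0$. The four approximation conditions on the outcome regressions can be replaced by a single one, on $\delta^Y/(\delta^D)^2$.

We do not know whether (3.3) can be dropped for arbitrary discontinuous bases. That would seem to require bounds on the probability that $\hat\delta^D(X_i)$ falls extremely close to zero.

## A Appendix

### A.1 Discussion on $u_K$

Let $K\in\{K_1,K_2\}$, $u=u_K$ and $\zeta=\zeta(K)$. Then $\mathbb E\|u\|^2=K$, and Assumption 3.5 gives
$$\zeta\sqrt{K/N}=o(N^{-1/4}),\qquad K^{-\alpha}=o(N^{-1/2}).\tag{A.1}$$
For any nonrandom scalar, vector or matrix function $G$ of $O$, possibly depending on $N$, independence gives
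$$\mathbb E\|\mathbb P_NG-\mathbb EG\|^2\le\mathbb E\|G\|^2/N.\tag{A.2}$$

Let $A\in\{A_0,A_1,1\}$. Since $\mathbb E\|uu^\top\|^2\le\zeta^2K=o(N)$, (A.2) shows that $\mathbb P_N[Auu^\top]$ is within $o_p(1)$ of its mean. That mean lies between $I/\eta_1$ and $I$. Hence, with probability tending to one,
$$\frac{1}{2\eta_1}I\preceq\mathbb P_N[Auu^\top]\preceq2I.\tag{A.3}$$
We work on this event. For any numbers $v_1,\dots,v_N$, the Cauchy–Schwarz inequality then gives
$$\|\mathbb P_N[vu]\|^2=\sup_{\|b\|=1}\left(\mathbb P_N[v\,b^\top u]\right)^2\le2\,\mathbb P_Nv^2.\tag{A.4}$$

### A.2 Convergence Rates and Orthogonality of the Fitted Functions

**Lemma A.1.** *Let $\ell:\mathbb R\to\mathbb R$ have a locally Lipschitz derivative that never vanishes. Let $h=\ell(\theta)$, where $\theta$ is a bounded function on $\mathcal X$ within uniform distance $o(N^{-1/2})$ of $\mathcal S_K$. Let $A\in\{A_0,A_1,1\}$, and let $B_1,\dots,B_N$ be random variables, possibly depending on the whole sample, with*
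$$\|\mathbb P_N[(Ah-B)u]\|=O_p(\sqrt{K/N}).\tag{A.5}$$
*With probability tending to one, exactly one $\hat s\in\mathcal S_K$ solves $\mathbb P_N[(A\ell(\hat s)-B)u]=0$. The function $\hat h=\ell(\hat s)$ satisfies:*

*(a) $\|\hat h-h\|_\infty=o_p(N^{-1/4})$ and $\mathbb P_N(\hat h-h)^2=O_p(K/N)$;*

*(b) $\mathbb P_N[\xi(\hat h-h)]=o_p(N^{-1/2})$ for any nonrandom functions $\xi=\xi_N(O)$ with $\mathbb E\xi^2=O(1)$ and $\mathbb E[\xi\,\ell'(\theta)u]=0$.*

*Proof.* Changing the signs of $\ell$ and $B$ if necessary, assume $\ell'>0$. Choose $s_0\in\mathcal S_K$ with $\|s_0-\theta\|_\infty=o(N^{-1/2})$, and put
$$F(b)=\mathbb P_N\left[\{A\ell(s_0+b^\top u)-B\}u\right],\qquad b\in\mathbb R^K .$$
Because $\ell$ is increasing, $F$ is the gradient of a convex function $\Phi$. By (A.4) and (A.5), $\|F(0)\|=O_p(\sqrt{K/N})$.

On the ball $\|b\|\le1/\zeta$, the argument of $\ell$ stays in a fixed compact interval. By (A.3), the Hessian of $\Phi$ on this ball is at least $\kappa I$ for a constant $\kappa>0$. Thus on the ball
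$$b^\top F(b)\ge\kappa\|b\|^2-\|b\|\,\|F(0)\|.$$
Since $\zeta\|F(0)\|=o_p(1)$, the right side is positive on the boundary with probability tending to one. The minimum of $\Phi$ over the ball is then attained at an interior point $\hat b$. So $F(\hat b)=0$, and the same inequality gives
$$\|\hat b\|\le\|F(0)\|/\kappa=O_p(\sqrt{K/N}).$$
There is no other zero of $F$, because $\Phi$ is convex everywhere and strictly convex near $\hat b$.

Set $\hat s=s_0+\hat b^\top u$. By (A.1) and (A.3),
$$\|\hat s-\theta\|_\infty\le\zeta\|\hat b\|+o(N^{-1/2})=o_p(N^{-1/4}),\qquad \mathbb P_N(\hat s-\theta)^2=O_p(K/N).$$
This proves (a), since $\ell$ is Lipschitz on compact intervals.

As $\ell'$ is locally Lipschitz, Taylor's formula now gives $\hat h-h=\ell'(\theta)\,\hat b^\top u+o_p(N^{-1/2})$ uniformly on $\mathcal X$. Since $\mathbb P_N|\xi|=O_p(1)$,
$$\mathbb P_N[\xi(\hat h-h)]=\hat b^\top\mathbb P_N[\xi\,\ell'(\theta)u]+o_p(N^{-1/2}).$$
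The average on the right has mean zero, so by (A.2) its norm is $O_p(\zeta/\sqrt N)$. As $\zeta\|\hat b\|=o_p(1)$, (b) follows. ∎

### A.3 Proof of Theorem 3.7

Write $d=\delta^D$ and $\hat d=\hat\delta^D$, and let $\doteq$ denote equality up to $o_p(N^{-1/2})$. We may assume (3.3). Indeed, if the basis is continuous, then $\tanh^{-1}d$ is a uniform limit of continuous functions by Assumption 3.4. So $d$ is continuous and has no zero on the compact set $\mathcal X$, and $1/d$ is bounded.

**Step 1: the lemma applies to all three fits.** The functions $\theta_z=(\rho')^{-1}(w_z)$ and $\tanh^{-1}d$ are bounded by Assumptions 3.3 and 3.6. They have the required approximations by Assumption 3.4 and (A.1).

For (3.1), take $(\ell,h,A,B)=(\rho',w_z,A_z,1)$. The variable $A_zw_z-1$ is bounded and has mean zero given $X$, so (A.5) follows from (A.2).

For (3.2), take $(\ell,h,A,B)=(\tanh,d,1,\hat WD)$ and write
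$$d-\hat WD=(d-WD)-(\hat W-W)D.$$
The first term is bounded and has mean zero given $X$. The second has sample mean square $O_p(K_1/N)$ by Lemma A.1(a) for the weights. So (A.5) follows from (A.2), (A.4) and $K_1\asymp K_2$.

In particular, $\hat W-W$ and $e=\hat d-d$ are uniformly $o_p(N^{-1/4})$.

**Step 2: removing $\hat d$.** By (3.3),
$$\max_{i:\,Y_i\ne0}|d(X_i)|^{-4}\le N\,\mathbb P_N[\mathbf 1\{Y\ne0\}d^{-4}]=O_p(N).$$
Since $\|e\|_\infty=o_p(N^{-1/4})$, with probability tending to one we have $|\hat d|\ge|d|/2$ at every observation with $Y_i\ne0$. Then $\hat\tau$ is well defined, and
$$\hat\tau=\mathbb P_N\left[\frac{\hat WY}{d}\right]-\mathbb P_N\left[\frac{\hat WY}{d^2}\,e\right]+\mathbb P_N\left[\frac{\hat WY}{d^2\hat d}\,e^2\right].$$
The last term is $O_p(\|e\|_\infty^2)=o_p(N^{-1/2})$, because $\mathbb E|Y/d^3|<\infty$ by Assumption 3.1 and the Cauchy–Schwarz inequality.

For the middle term, let $g=\mathbb E[WY/d^2\mid X]=\delta^Y/d^2$. Then
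$$\mathbb P_N\left[\frac{\hat WY}{d^2}\,e\right]\doteq\mathbb P_N\left[\frac{WY}{d^2}\,e\right]\doteq\mathbb P_N[g(\hat d-d)]\doteq\mathbb P_N[g(\hat WD-d)].$$
The first relation holds because $(\hat W-W)e$ is uniformly $o_p(N^{-1/2})$. The second is Lemma A.1(b) with $\xi=WY/d^2-g$, which is square integrable and has mean zero given $X$. The third follows from (3.2), because $g$ is uniformly within $o(N^{-1/2})$ of $\mathcal S_{K_2}$ by Assumption 3.4. Since $gd=\delta$, we obtain
$$\hat\tau\doteq\mathbb P_N[\hat WV+\delta],\qquad V=\frac{Y-D\delta}{d}.\tag{A.6}$$
Both $V=Y/d-Dg$ and $\delta$ are square integrable by Assumption 3.1.

**Step 3: removing $\hat W$.** The conditional means of $V$ in the two instrument arms differ by $(\delta^Y-d\delta)/d=0$. Hence
$$\mathbb E[V\mid Z,X]=m(X),\qquad m=\frac{p_0^Y-p_0^D\delta}{d}.$$
Let $m_z$ minimize $\mathbb E[A_z|\rho''(\theta_z)|(m-s)^2]$ over $s\in\mathcal S_{K_1}$. The weight $\mathbb E[A_z\mid X]\,|\rho''(\theta_z)|$ lies between two positive constants, so the approximation property of the basis gives $\mathbb E(m-m_z)^2\to0$. The normal equations for $m_z$, together with $\mathbb E[V\mid Z,X]=m$, give
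$$\mathbb E[A_z(V-m_z)\rho''(\theta_z)u_{K_1}]=0.$$
So Lemma A.1(b) applies to $\hat w_z$ with $\xi=A_z(V-m_z)$, and
$$\begin{aligned}
\mathbb P_N[A_z\hat w_zV]&=\mathbb P_N[A_z\hat w_z(V-m_z)+m_z]&&\text{by (3.1)}\\
&\doteq\mathbb P_N[A_zw_z(V-m_z)+m_z]&&\text{by Lemma A.1(b)}\\
&\doteq\mathbb P_N[A_zw_z(V-m)+m]&&\text{by (A.2).}
\end{aligned}$$
In the last line, (A.2) is applied to $(A_zw_z-1)(m-m_z)$, which has mean zero and second moment tending to zero.

Subtracting the case $z=0$ from the case $z=1$ and using (A.6), we get
$$\hat\tau-\tau\doteq\mathbb P_N[W(V-m)+\delta-\tau]=\mathbb P_N\varphi_{eff}.$$
The summand has mean zero and finite variance. The central limit theorem gives assertion 2, and assertion 1 follows. ∎

### A.4 Discussion on $\rho$

Assumption 3.4 gives no approximation rate for $p_0^D$, and hence none for $m$. The following example shows that a rough $m$ and a rough $\rho''$ together can destroy the $\sqrt N$ rate.

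**Proposition A.2.** *There are a distribution, a basis and an increasing $\rho\in C^2(\mathbb R)$ satisfying (2.1), Assumptions 3.1–3.6 and (3.3), for which $\sqrt N(\hat\tau-\tau)$ is not bounded in probability.*

*Proof.* **The design.** Let $\nu=11/10$. Choose $\rho\in C^2$, smooth away from $0$, with $\rho''<0$, with $\rho'$ having range $(0,\infty)$, and with
$$\rho'(v)=3-v+|v|^\nu\quad\text{near }0.$$
Define
$$c_J(x)=\cos(2\pi Jx),\qquad J_k=2^{k!},\qquad a_k=\frac1{4\,k!},\qquad m=\sum_{k\ge1}a_kc_{J_k},$$
so that $|m|\le1/2$. Let $X$ be uniform on $[0,1]$, and let
$$P(Z=1\mid X)=\tfrac13,\qquad P(D=1\mid Z,X)=\tfrac14+\tfrac12Z-\tfrac12m(X).$$
Take potential outcomes $Y(j)=j+m(X)/2$ and $Y=Y(D)$. Then $d=1/2$, $\delta=\tau=1$, $p_z^Y=1/4+z/2$ and $V=m$. Every function in Assumption 3.4 is constant.

Let the sieve consist of the functions that are linear on each of $J=\lfloor N^{1/6}\rfloor$ equal cells, so $K_1=K_2=2J$. If $t\in[-1,1]$ is the rescaled position of $x$ in its cell, then
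$$\|u(x)\|^2=J(1+3t^2),\qquad c_J(x)=-\cos\pi t.$$
All the stated assumptions hold, with $\alpha=4$.

From now on, let $N=J_k^6$ and $k\to\infty$. Let $\Pi$ be the $L^2$ projection on the sieve, and put $R=m-\Pi m$. We have $\Pi c_J=0$ and $\|\Pi f\|_\infty\le4\|f\|_\infty$. The terms of $m$ before the $k$th have a sum within $O(J_{k-1}/J_k)=o(a_k)$ of the sieve, and the later terms sum to $o(a_k)$. Hence
$$R=a_k\{c_J+o(1)\}\quad\text{uniformly.}\tag{A.7}$$

**The extra term.** The proof of Theorem 3.7 used the Lipschitz property of $\rho''$ only in Step 3, and only near the values of $\theta_z$. Here $\theta_1=0$ and $\theta_0$ is a nonzero constant. So (A.6) remains valid, as does Step 3 for $z=0$. For $z=1$, take $s_0=0$ in the proof of Lemma A.1, so that $\hat s_1=\hat b^\top u$. By (3.1),
$$\hat\tau-\tau\doteq\mathbb P_N[(Z\hat w_1-1)R]=\mathbb P_N[(3Z-1)R]-\hat b^\top\mathbb P_N[ZRu]+\mathbb P_N[Z|\hat s_1|^\nu R].$$
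The first two averages on the right have mean zero, and (A.2) shows that both terms are $o_p(N^{-1/2})$.

Equation (3.1) also reads
$$\mathbb P_N[Zuu^\top]\,\hat b=\mathbb P_N[(3Z-1)u]+\mathbb P_N[Z|\hat s_1|^\nu u].$$
The matrix is $I/3+o_p(1)$. The last vector is $o_p(\sqrt{J/N})$ by (A.4), because $\|\hat s_1\|_\infty=o_p(1)$ and $\mathbb P_N\hat s_1^2=O_p(J/N)$. Therefore the function
$$S(x)=3\sqrt{N/J}\;u(x)^\top\mathbb P_N[(3Z-1)u]$$
satisfies $\mathbb P_NS^2=O_p(1)$ and $\mathbb P_N(\sqrt{N/J}\,\hat s_1-S)^2=o_p(1)$. Using (A.7) and $\sqrt N(J/N)^{\nu/2}=N^{1/24}$, we get
$$\sqrt N(\hat\tau-\tau)=a_kN^{1/24}\{T+o_p(1)\}+o_p(1),\qquad T=\mathbb P_N[Z|S|^\nu c_J].$$
Since $a_kN^{1/24}\to\infty$, it remains to show that $T$ does not tend to zero in probability.

**The mean of $T$.** Given $(X_1,Z_1)$, the variable $S(X_1)$ is a sum of $N$ independent terms, each bounded by $24\sqrt{J/N}$. All but the first are centered, with variance $18(1+3t^2)/N$, where $t$ is the position of $X_1$ in its cell. The conditional law depends on $X_1$ only through $t$. It has bounded second moment and, by Lindeberg's theorem, tends to $N(0,18(1+3t^2))$. Since $\nu<2$, it follows that for some constant $C>0$,
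$$\mathbb ET\to C\int_{-1}^1(1+3t^2)^{\nu/2}(-\cos\pi t)\,dt .$$
The integral is positive, because both factors increase strictly in $|t|$ and the second integrates to zero. Finally, Jensen's inequality gives $\mathbb E|T|^{2/\nu}\le\mathbb E[S(X_1)^2]=O(1)$, so $T$ is uniformly integrable. As its mean has a positive limit, $T$ cannot tend to zero in probability. ∎
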